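# LLMs Judging LLMs: A One-Vertex Proof of Non-Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking language models with imperfect judges means inferring true scores through unknown confusion matrices. Vossler et al. (2026) showed that consistent, better-than-random judges can recover a ranking from two-level scores but can fail with three or more levels. Their proof of the negative result differentiates the inverse of a perturbed confusion matrix. We replace it with one elementary operation: slide a column of the matrix toward an adjacent column. Two explicit candidates then trade places while every observed score distribution stays fixed. The candidates do not depend on the judges, so the same few lines cover any number of judges and levels, both constancy assumptions, and rankings by prevalence or expected score. We also prove the two-level result and supply a no-tie condition that one of its cases needs.

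## 1 INTRODUCTION

Large language models (LLMs) are often compared by having other LLMs grade their answers (Zheng et al., 2023). Without gold-standard scores, even unlimited data reveal only the combined effect of a candidate's quality and a judge's errors. Vossler et al. (2026) asked when this is enough to rank the candidates. Their main finding is a phase transition in the number $M$ of scoring levels. Assumptions that identify rankings for $M=2$ (their Theorem 1) no longer do so for $M\ge3$ (their Theorem 2).

The substantial half is the second. Its written proof takes one judge with a positive, invertible $3\times3$ confusion matrix $\Theta$, and two candidates with equal expected scores. It differentiates $(\Theta+h\Delta)^{-1}$, builds a direction $\Delta$ from $\Theta^{-1}$, reduces the derivative of the score gap to a sum of squares, and shows by contradiction that this sum is nonzero. Prevalences are treated separately in a figure. The extensions to more levels and more judges are stated without details.

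*Our aim is to prove the whole theorem using only weighted averages.* The idea is that two situations look alike. In one, a candidate sometimes deserves a 1 and otherwise deserves a 2. In the other, it always deserves a 2, but the judges sometimes treat a 2 as they would a 1. A rival that never deserves a 2 is unaffected by the difference, and we can place it strictly between the two versions of the first candidate.

This argument needs no inverse, derivative, or rank condition. It applies to every admissible panel of judges, and the two explanations of the data can have arbitrarily close panels.

## 2 RELATED WORK

**Identifiability with LLM judges.** The model, the simplex picture, and the phase transition are due to Vossler et al. (2026), whose proof is the only earlier one we know. We keep two of their ideas: tilting an edge of the judge's triangle can reorder prevalences, and expected scores are fragile when a candidate favoring the middle level is compared with one favoring the extremes. Non-identifiability has also been shown in other models, including biased pairwise comparisons (Xu et al., 2026) and latent-factor ratings (Shin and Sala, 2026; Gamba et al., 2026).

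**Non-uniqueness of mixtures.** It is classical that a linear change of mixture components can be offset by a change of weights. See de Leeuw et al. (1990) for latent budget models, Henry et al. (2014) for finite mixtures, and Qi et al. (2025) for a review. Our slide is an elementary instance, which we verify directly. What we add is a choice of transformation and candidates that keeps every judge admissible and makes the reversal immediate.

**Misclassification and ordinal scales.** The two-level argument goes back to Bross (1954): a common binary error mechanism rescales differences between proportions. Dosemeci et al. (1990) showed by example that misclassifying an exposure with several categories can reverse a trend. Schröder and Yitzhaki (2017) and Bond and Lang (2019) reverse comparisons of ordinal means by changing the numerical scale. Here the scale stays fixed and the judges change.

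## 3 A GEOMETRIC SETUP

There are $K\ge2$ candidates, $J\ge1$ judges, and levels $1,\dots,M$. Candidate $k$ has a true score distribution $\pi_k$. Its *prevalence* of level $m$ is $\pi_{k,m}$, and its *expected score* is $\mu(\pi_k)=\sum_m m\,\pi_{k,m}$. We write $e_m$ for the point mass at level $m$.

**1. Judges are lists of vertices.** Judge $j$ has a confusion matrix $\Theta_k^{(j)}$ for candidate $k$. Its $m$th column, or *vertex*, $\theta^{(j)}_{m,k}$ is the distribution of the assigned score when the true score is $m$. We call the collection of all these matrices a *panel*.

**2. Observations are averages of vertices.** With unlimited data we observe, for all $j$ and $k$,
$$
\gamma_k^{(j)}=\Theta_k^{(j)}\pi_k=\sum_{m=1}^M\pi_{k,m}\,\theta^{(j)}_{m,k}.
$$

**3. Different configurations can give the same observations.** A *configuration* is a panel together with $\pi_1,\dots,\pi_K$. Two configurations are *equivalent* if all their $\gamma_k^{(j)}$ agree.

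## 4 LIMITS OF RANKING IDENTIFIABILITY

We use the assumptions of Vossler et al. (2026), in which $k=j$ denotes self-judging.

**Assumption 1 (Strong Constancy).** For each $j$, the matrices $\Theta_k^{(j)}$ coincide for all $k$.

**Assumption 2 (Moderate Constancy).** For each $j$, the matrices $\Theta_k^{(j)}$ coincide for all $k\ne j$.

**Assumption 3 (Monotonicity).** In each confusion matrix, the first coordinate of the $m$th vertex is strictly decreasing in $m$.

Fix one of the two constancy assumptions. A panel or configuration is *admissible* if it satisfies that assumption and Assumption 3. The ranking in an admissible configuration is *identified* if every equivalent admissible configuration has the same ranking.

### 4.1 Two scoring levels

With two levels, the observed rate of high scores is an increasing affine function of the true rate. A judge therefore orders correctly any two candidates for which it uses the same matrix.

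> **Theorem 1.** Let $M=2$ and let Assumption 3 hold. The ranking is identified in each of these cases:
>
> (i) Assumption 1 holds.
>
> (ii) Assumption 2 holds, $J\ge2$, $K\ge4$, and, if $J=2$, candidates $3,\dots,K$ are not all tied.

*Remark.* The no-tie condition is absent from the original statement but implicit in its proof, which divides by the gap between candidates 3 and 4. Appendix A.1 shows that it cannot be dropped.

### 4.2 Three or more scoring levels

We begin with a numerical case of the construction. Take any admissible three-level panel. In each matrix, replace the middle vertex $\theta_2$ by $\theta_2'=0.8\,\theta_1+0.2\,\theta_2$. The new vertex lies between $\theta_1$ and $\theta_2$, so the panel remains admissible. Now consider the following candidates.

| Candidate | Panel | True distribution | Observed distribution | Prevalence of 1 | Expected score |
|---|---|---|---|---|---|
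| 1 | old | $(0.8,\ 0.2,\ 0)$ | $0.8\,\theta_1+0.2\,\theta_2$ | $0.8$ | $1.2$ |
| 2 | either | $(0.7,\ 0,\ 0.3)$ | $0.7\,\theta_1+0.3\,\theta_3$ | $0.7$ | $1.6$ |
| 1 | new | $(0,\ 1,\ 0)$ | $0.8\,\theta_1+0.2\,\theta_2$ | $0$ | $2$ |

The first and third rows give the same observations. The second row lies strictly between them in both of the last two columns, so neither ranking is identified. Appendix A.2 repeats this calculation with letters in place of numbers, which proves the main theorem.

> **Theorem 2.** Let $M\ge3$, $J\ge1$ and $K\ge2$. Fix any panel satisfying Assumptions 1 and 3, or Assumptions 2 and 3, and any $t\in(0,1)$. Rank candidates either by expected score or by the prevalence of any one given level.
>
> There are two equivalent admissible configurations that rank the $K$ candidates in strictly opposite orders. The first uses the given panel, and the panel of the second differs from it by at most $t$ in each entry. In particular, the ranking is not identified.
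>
> If $t>2/3$, one pair of configurations reverses both the expected-score ranking and the ranking by prevalence of level 1.

This contains Theorem 2 of Vossler et al. (2026). Taking $t$ small also recovers the stronger conclusion of their proof, that the ambiguity occurs arbitrarily near a prescribed judge.

## 5 DISCUSSION

The construction shows where the third level is used. Two adjacent levels suffice to change a candidate's true quality without changing its observed scores. A third level lets a rival have intermediate quality while putting no weight on the vertex that moves. For $M=2$, a rival avoiding that vertex must sit at an end of the scale, where it cannot be overtaken.

Like the original, Theorem 2 asserts that ambiguous candidates exist, not that every dataset is ambiguous. It also concerns only the stated assumptions. If joint scores are observed and three or more judges are assumed conditionally independent given the true score, latent class methods can restore identifiability under rank conditions (Allman et al., 2009).

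## A PROOFS

### A.1 Proof of Theorem 1

Write $p_k=\pi_{k,2}$ and $g_k^j=\gamma^{(j)}_{k,2}$. It suffices to order the $p_k$. Constancy and monotonicity give
$$
g_k^j=\alpha_j+\beta_jp_k,\qquad \beta_j>0,
$$
for all $k$ in case (i), and for $k\ne j$ in case (ii). Whenever this formula applies to both $k$ and $l$, the difference $p_k-p_l$ has the sign of the observed difference $g_k^j-g_l^j$. This orders every pair except $\{1,2\}$ in case (ii) with $J=2$.

For that pair, choose $k,l\ge3$ with $p_k>p_l$, an inequality we have just identified. Then
$$
\frac{p_1-p_2}{p_k-p_l}=\frac{g_1^2-g_l^2}{g_k^2-g_l^2}-\frac{g_2^1-g_l^1}{g_k^1-g_l^1},
$$
and the right side is observed. ∎

**The no-tie condition is needed.** Let $J=2$ and $p_3=\dots=p_K=0$, and let $(p_1,p_2)$ be either $(1/2,3/4)$ or $(3/4,1/2)$. Both judges always score a true 1 as 1. For $k\in\{1,2\}$, both score a true 2 from candidate $k$ as 2 with probability $1/(4p_k)$. Assumption 2 then determines the remaining matrices, and Assumption 3 holds. For both choices of $(p_1,p_2)$, each judge reports the rates $(1/4,1/4,0,\dots,0)$. Hence the order of candidates 1 and 2 is not identified.

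### A.2 Proof of Theorem 2

Let $a,b,c$ be distinct levels with $|a-b|=1$, and let $s\in(0,1)$. We choose their values in the last step.

**The judges.** In every matrix $\Theta$ of the panel, replace the vertex $\theta_a$ by
$$
\theta_a'=(1-t)\,\theta_a+t\,\theta_b,
$$
and call the result $\Theta'$. The new vertex is a probability vector, and no entry moves by more than $t$. Equal matrices stay equal, so constancy is preserved. The first coordinate of $\theta_a'$ lies strictly between those of the adjacent vertices $\theta_a$ and $\theta_b$, so monotonicity is preserved.

**The candidates.** Set
$$
\pi_1=(1-t)e_a+te_b,\qquad \pi_1'=e_a,\qquad \pi_2=\pi_2'=(1-s)e_c+se_b.
$$
For every matrix of the panel, $\Theta\pi_1=\theta_a'=\Theta'\pi_1'$. Also $\Theta\pi_2=\Theta'\pi_2'$, because $\pi_2$ gives level $a$ no weight. The primed and unprimed configurations are therefore equivalent.

**The rankings.** For the prevalence of a given level $b$, take any neighbor $a$, any third level $c$, and any $s\in(0,t)$. Then
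$$
\pi_{1,b}=t\;>\;\pi_{2,b}=s\;>\;\pi'_{1,b}=0.
$$
For the expected score, take $(a,b,c)=(2,1,3)$ and $s=\tfrac12+\tfrac t4$. Then
$$
\mu(\pi_1)=2-t\;<\;\mu(\pi_2)=2-\tfrac t2\;<\;\mu(\pi_1')=2.
$$
In each case candidates 1 and 2 trade places. If $t>2/3$, the second choice has $s<t$, so both displays hold together.

If $K>2$, choose distinct $\lambda_3,\dots,\lambda_K\in(0,1)$ and set $\pi_k=\lambda_k\pi_1+(1-\lambda_k)\pi_2$ and $\pi_k'=\lambda_k\pi_1'+(1-\lambda_k)\pi_2'$. By linearity, the configurations remain equivalent and the entire order is reversed. ∎

### A.3 Remarks on the construction

These remarks are not needed for the proof. They show that the conclusion does not rely on zero prevalences or on observing only marginal distributions.

**Every level can have positive prevalence.** Let $v'$ be the uniform distribution and let $v=v'+(t/M)(e_b-e_a)$. Both are strictly positive, and $\Theta v=\Theta'v'$ for every matrix of the panel. Replace each $\pi_k$ by $(\pi_k+v)/2$ and each $\pi_k'$ by $(\pi_k'+v')/2$. This preserves equivalence and halves all differences between candidates, so the rankings remain opposite.

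**The assigned scores can agree answer by answer.** For each candidate $k$, draw $S'\sim\pi_k'$. Obtain $S$ from $S'$ by changing the value $a$ to $b$ with probability $t$, so that $S\sim\pi_k$. With fresh randomness, draw judge $j$'s score from column $S$ of $\Theta_k^{(j)}$. Conditionally on $S'$, that score is distributed as column $S'$ of the primed matrix. Taking $S$ as the true score thus gives the first configuration, and taking $S'$ gives the second. The assigned scores are the same random variables in both, so their joint distribution across judges and candidates is also the same.
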